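# Identifiability of graded Doyle–Fuller–Newman cells from current and voltage under non-degeneracy conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats parameter identification for the non-linear Doyle–Fuller–Newman model of a lithium-ion cell. The model is one-dimensional and isothermal, has a constant transference number, and contains no double layer or surface film. Its unknown depth profiles are Lipschitz in each region, and its unknown material laws are real analytic. It is proved that the voltage responses to small currents on an arbitrarily short time interval determine all parameters of the scaled model. These include both open-circuit potentials, up to a common constant. The electrodes are assumed to have different diffusion times, and their charge-transfer resistances must satisfy a linear independence condition. If both solid diffusivities are constant, diffusion in the electrolyte must also be sufficiently fast. The data are exact, and stability is not addressed.

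## 1. Introduction

Electrochemical models of lithium-ion batteries contain many quantities that cannot be measured without opening the cell. They are therefore fitted to the current and voltage at the terminals. Such a fit describes the interior of the cell only if different parameters produce different data. This property is called structural identifiability.

The standard model is due to Doyle, Fuller and Newman (DFN) [6, 10]; for its local well-posedness see [5, 21]. As a step towards models of this kind, Azmi, Petrocchi and Volkwein [2] study a simplified elliptic-parabolic system with the coupling $\sqrt y\sinh q$. They estimate four scalars from an observation of $q$ in the whole domain, and they find that success depends on the input. This leads to the question of what any choice of inputs can reveal about the full model when only the terminal voltage is observed.

Forman et al. [9] assess the DFN parameters numerically through the Fisher information. Structural results are available for reduced models. The linearized single particle model is treated in [3], and its second harmonics in [16]. In both works the open-circuit potentials are supplied separately, since the equilibrium voltage gives only their difference; cf. [12]. The closest work is by Drummond and Duncan [7]. They obtain 21 parameter groups for a linearized and decoupled model, which includes a double layer but has uniform reaction rates in the diffusion equations. They leave aside the coupled impedance [19] as too complex for this analysis. We know of no global uniqueness theorem for the coupled model, even with constant coefficients.

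Here the coupled model is treated with unknown functions as parameters. Under the regularity and non-degeneracy conditions in Assumptions 1 and 2, the contributions are the following:

(i) The impedance on an interval of states of charge determines the scaled depth profiles, the solid diffusion times, the exchange currents and the slopes of both open-circuit potentials, up to a reflection of the cell (Theorem 2.4).

(ii) The non-linear response to small currents excludes the reflection and determines all remaining parameters, including the concentration dependence of electrolyte transport (Theorem 2.5).

The impedance is essentially the restriction of a meromorphic function of three variables to a surface. The variables are the frequency and the two interfacial admittances. We show that the poles caused by particle diffusion make this surface a set of uniqueness. One admittance can then be sent to infinity. This creates a boundary layer, which acts as a probe inside the cell and yields the spectral data of a string.

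Several tools are taken from earlier work. They are Krein's uniqueness theorem for strings [8, 15], zero counting as used in inverse spectral theory (e.g., [11]), Volterra series [4], the time scaling of [1], and linearization of first and higher order in inverse problems [13, 17].

Section 2 introduces the model and states the results. The impedance is analysed in Section 3. Theorem 2.4 is proved in Section 4 and Theorem 2.5 in Section 5. Section 6 draws conclusions, and Appendix A contains two auxiliary proofs.

## 2. The coupled elliptic-parabolic model

In this section we formulate the model, solve it for small inputs and state the uniqueness theorems.

### 2.1. The scaled equations

Let $0<x_1<x_2<L$ and $\Omega=(0,L)$. The electrodes $\Omega_1=(0,x_1)$ and $\Omega_2=(x_2,L)$ enclose the separator. The input $u(t)$ is the applied current. The states are:

- the scaled electrolyte concentration $y$ and the ionic current $I$ on $\Omega$;
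- the solid-electrolyte potential difference $q$ and the reaction rate $J$ on $\Omega_k$, $k=1,2$;
- for each $x\in\Omega_k$, a radial particle concentration $\theta$ on the unit ball $\mathbb B\subset\mathbb R^3$, with surface value $\theta_{\mathsf s}$ and mean $\bar\theta$.

They satisfy

$$y_t-\big(d^{-1}\kappa_1(y)y_x\big)_x=I_x\ \text{ weakly in }\Omega,\qquad y_x=0\ \text{ at }x=0,L,\tag{2.1a}$$

$$\big(q+\Psi(y)\big)_x=\frac{\rho I}{\kappa_2(y)}-r(u-I),\qquad I_x=aJ\quad\text{in }\Omega_k,\tag{2.1b}$$

$$J=\frac{H_k(y)}{R_k(\theta_{\mathsf s})}\big(e^{\alpha_k\eta}-e^{(\alpha_k-1)\eta}\big),\qquad \eta=q-U_k(\theta_{\mathsf s})\quad\text{in }\Omega_k,\tag{2.1c}$$

$$\theta_t=\operatorname{div}\big(\tau_k(\theta)^{-1}\nabla\theta\big)\ \text{ in }\mathbb B,\qquad-\tau_k(\theta)^{-1}\partial_n\theta=J/3\ \text{ on }\partial\mathbb B,\tag{2.1d}$$

$$I=0\ \text{ at }x=0,L,\qquad I=u\ \text{ on }[x_1,x_2].\tag{2.1e}$$

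Here $\rho=\chi d$ and $H_k(y)=(1+y/\nu)^{\alpha_k}$. Initially $y=0$ and $\theta=0$. For $\alpha_k=1/2$, (2.1c) has the square-root and $\sinh$ form used in [2]. The observed voltage is

$$V=\big[q+\Psi(y)\big]_{x=0}^{x=L}-\int_\Omega\frac{\rho I}{\kappa_2(y)}\,\mathrm dx-R_{\mathsf c}u.\tag{2.2}$$

**Assumption 1.**

1) The profile $d$ is positive and Lipschitz on the closure of each of the three regions; it may jump at $x_1$ and $x_2$. The profiles $r\ge0$ and $a>0$ are Lipschitz on $\overline\Omega_k$, and $\int_{\Omega_k}a=1$.
2) The constants satisfy $\chi,\nu>0$, $R_{\mathsf c}\ge0$ and $0<\alpha_k<1$.
3) The laws $\kappa_1,\kappa_2,\Psi$ are real analytic near $0$, with $\kappa_1(0)=\kappa_2(0)=\Psi'(0)=1$ and $\Psi(0)=0$.
4) The laws $\tau_k,R_k,U_k$ are real analytic near $0$, with $\tau_k(0)>0$, $R_k(0)>0$, $U_k'(0)<0$ and $U_1(0)+U_2(0)=0$.

A *cell* is a list

$$\boldsymbol\mu=\big(x_1,x_2,L,d,r,a,\chi,\nu,R_{\mathsf c},\kappa_1,\kappa_2,\Psi,(\alpha_k,\tau_k,R_k,U_k)_{k=1,2}\big).$$

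The cells satisfying Assumption 1 form the set $\mathscr P_{\mathsf{ad}}$. Analytic laws that agree near $0$ are identified.

**Remark 2.1.** The normalizations only remove scalings that do not affect the voltage; cf. the lumped parameters in [14]. Let $X$ be the physical depth, $\varepsilon_{\mathsf e}(X)$ the porosity, $\mathcal B(X)$ the transport efficiency and $\sigma(X)$ the electronic conductivity. Let $D(c)$ and $\kappa(c)$ be the diffusivity and conductivity of the electrolyte, and $c_\circ$ its initial concentration. Potentials are measured in units of the thermal voltage, and $\nu$ is $2(1-t_+)$ times the thermodynamic factor at $c_\circ$. With Faraday's constant $\mathsf F$ and $m=\mathsf Fc_\circ/(\nu(1-t_+))$, the DFN equations become (2.1) under

$$y=\nu\Big(\frac c{c_\circ}-1\Big),\quad \mathrm dx=m\varepsilon_{\mathsf e}\,\mathrm dX,\quad \frac1d=m^2\varepsilon_{\mathsf e}\mathcal BD(c_\circ),\quad \frac1\rho=m\varepsilon_{\mathsf e}\mathcal B\kappa(c_\circ),\quad\frac1r=m\varepsilon_{\mathsf e}\sigma.$$

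Thus the profiles are functions of the accumulated pore volume. Moreover, $\theta$ is the change in stoichiometry times the electrode capacity, and $a\,\mathrm dx$ is the distribution of that capacity. The function $\tau_k$ is the squared particle radius divided by the solid diffusivity. ◊

### 2.2. Solutions for small inputs

Let $\Xi$ be the discharged charge, so that $u=\Xi'$. We append to (2.1) its conservation laws

$$\int_\Omega y=0,\qquad\int_{\Omega_k}a\bar\theta=(-1)^k\Xi.\tag{2.3}$$

Every small constant $\Xi=\xi$ gives a *rest state* with $y=I=J=0$, $\theta=(-1)^k\xi$ and $q=U_k(\theta)$. We write $\tau_k[\xi]$, $R_k[\xi]$ and $B_k[\xi]$ for the values of $\tau_k$, $R_k$ and $-U_k'$ at $(-1)^k\xi$. The argument is dropped when $\xi$ is fixed.

Put $r=0$ on the separator and

$$w=r+\rho,\qquad W=w+d,\qquad\hat d=wd/W.$$

Let $\mathcal A=-\partial_xd^{-1}\partial_x$ with Neumann conditions, and $G_s=(s+\mathcal A)^{-1}$. In terms of deviations from the rest state $\xi$, the model consists of (2.1e), (2.3) and

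$$\begin{aligned}
&y_t+\mathcal A(y+f_1)=I_x,\qquad(q+y+f_2)_x=wI-ru+f_3,\qquad I_x=aJ,\\
&q=R_kJ-B_k\theta_{\mathsf s}+f_4,\qquad\tau_k\theta_t=\Delta(\theta+f_5),\qquad-\partial_n(\theta+f_5)=\tau_kJ/3,\\
&V=[q+y+f_2]_0^L-\textstyle\int_\Omega(\rho I+f_3)-R_{\mathsf c}u.
\end{aligned}\tag{2.4}$$

The first three non-linear terms are

$$f_1=\int_0^y\kappa_1-y,\qquad f_2=\Psi(y)-y,\qquad f_3=\rho\big(\kappa_2(y)^{-1}-1\big)I.$$

The term $f_4$ is the non-linear remainder obtained by solving (2.1c) for $q$. Finally, $f_5=\int_0^\theta\big(\tau_k[\xi]/\tau_k((-1)^k\xi+\vartheta)-1\big)\mathrm d\vartheta$.

We take $(y,I,J,\theta)$ in the space $\mathscr X$ with $y,I\in H^1(\Omega)$ and $J,\theta$ continuous on the closed electrodes. We take $f$ in the space $\mathscr F$ with $f_1,f_2\in H^1$, $f_3\in L^2$ and $f_4,f_5$ continuous. Then $f:\mathscr X\to\mathscr F$ is analytic near $0$, and its Taylor series starts with quadratic terms.

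Let $\mathfrak m$ be either the Lebesgue measure or the counting measure on $\mathrm i\mathbb R$. For a Banach space $\mathscr Y$, let $\mathbb W(\mathscr Y)$ consist of the functions $t\mapsto\int e^{st}g(s)\,\mathrm d\mathfrak m(s)$, normed by $\|g\|_{L^1(\mathfrak m;\mathscr Y)}$. The first choice of $\mathfrak m$ covers smooth pulses, and the second covers trigonometric sums. The next result is proved in Appendix A.1.

**Proposition 2.2.** *Let Assumption 1 hold.*

1) *Let $\xi$ be small and real, $s\in\mathrm i\mathbb R$, $\Xi\in\mathbb C$ and $f\in\mathscr F$. The linear problem (2.1e), (2.3), (2.4), with $\partial_t$ replaced by $s$ and $u=s\Xi$, has a unique solution in $\mathscr X$. It extends holomorphically in $s$ to a neighbourhood of $\mathrm i\mathbb R$.*
2) *If $\Xi$ and $\Xi'$ are small in $\mathbb W(\mathbb C)$, then (2.1), (2.3) has a unique small solution in $\mathbb W(\mathscr X)$, which depends analytically on $\Xi$. For $\Xi\in C_c^\infty(0,\infty)$ it is smooth in time and vanishes for $t\le0$. We denote its voltage by $V[\Xi]$.*
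3) *Suppose that two cells satisfy the following for some $T>0$:*
$$\text{for each real }\Xi\in C_c^\infty(0,T),\quad V[\epsilon\Xi]=\tilde V[\epsilon\Xi]\ \text{ on }(0,T)\text{ for all small }\epsilon.\tag{D}$$
*Then their voltages agree for all small sums $\Xi=\xi+\sum_l\epsilon_le^{s_lt}$ with $s_l\in\mathrm i\mathbb R$.*

For $s\in\mathrm i\mathbb R\setminus\{0\}$, the solution in part 1) with $u=1$ and $f=0$ is called the *unit solution*. The *impedance* $Z(s,\xi)$ is minus its voltage.

### 2.3. The main results

Quantities of a second cell $\tilde{\boldsymbol\mu}$ carry a tilde. The diffusion time of the electrolyte is $\tau_{\mathsf e}=(\int_\Omega\sqrt d)^2$.

**Assumption 2.**

1) $\tau_1(0)\ne\tau_2(0)$.
2) The functions $1$, $R_1[\xi]$, $R_1[\xi]^2$, $R_2[\xi]$, $R_2[\xi]^2$ are linearly independent near $\xi=0$.
3) If $\tau_1$ and $\tau_2$ are both constant, then $\sqrt{\tau_{\mathsf e}}+\sqrt{\tilde\tau_{\mathsf e}}<\frac23\max_k\sqrt{\tau_k}$.

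**Remark 2.3.**

1) If one solid diffusivity of $\boldsymbol\mu$ depends on the concentration, Assumption 2 places no condition on $\tilde{\boldsymbol\mu}$. Otherwise it suffices that $\tau_{\mathsf e},\tilde\tau_{\mathsf e}<\frac19\max_k\tau_k$. For orientation, a radius of $5\,\mu$m and a solid diffusivity of $4\cdot10^{-15}\,\mathrm m^2/\mathrm s$ give $\tau_k=6250$ s. A thickness of $170\,\mu$m, $D=2\cdot10^{-10}\,\mathrm m^2/\mathrm s$ and $\varepsilon_{\mathsf e}/\mathcal B=2$ give $\tau_{\mathsf e}=289$ s.
2) For the usual exchange currents, $R_k[\xi]$ is a multiple of a product of negative powers of $\xi-\xi_k^-$ and $\xi_k^+-\xi$. Here $(\xi_k^-,\xi_k^+)$ is the range in which the stoichiometry of electrode $k$ lies in $(0,1)$. Condition 2) holds unless these two intervals coincide. Indeed, exactly one $R_k$ then blows up at some end of their intersection, so its two coefficients vanish in any linear relation. The other resistance is not constant, so the remaining coefficients vanish too. Within this class, $R_k$ also determines $\xi_k^\pm$, and hence the capacity and initial stoichiometry of the electrode. ◊

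The *mirror image* of a cell is obtained by replacing $x$ with $L-x$, exchanging the electrodes, and changing the signs of $y,q,J,\theta$. Its laws are

$$\kappa_i(-y),\quad-\Psi(-y),\quad\tau_{3-k}(-\theta),\quad R_{3-k}(-\theta),\quad-U_{3-k}(-\theta),\quad1-\alpha_{3-k},\quad H_{3-k}(-y).$$

Substitution in (2.1) and (2.2) shows that it has the same voltage for every input. It differs from an admissible cell only in that its factors $H_k$ are decreasing. Proposition 2.2 and Sections 3 and 4 use only that $H_k$ is analytic with $H_k(0)=1$, so they apply to mirror images too.

**Theorem 2.4.** *Let $\boldsymbol\mu,\tilde{\boldsymbol\mu}\in\mathscr P_{\mathsf{ad}}$ satisfy Assumption 2. Suppose that $Z(s,\xi)=\tilde Z(s,\xi)$ for all $s\in\mathrm i(0,\infty)$ and all small real $\xi$. Then $\boldsymbol\mu$ has the same*

$$x_1,\ x_2,\ L,\ d,\ r,\ a,\ \chi,\ R_{\mathsf c},\ \tau_k,\ R_k,\ U_k'\qquad(k=1,2)$$

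*as either $\tilde{\boldsymbol\mu}$ or its mirror image.*

The alternative cannot be removed, because $Z$ does not depend on $H_k$.

**Theorem 2.5.** *Let $\boldsymbol\mu,\tilde{\boldsymbol\mu}\in\mathscr P_{\mathsf{ad}}$ satisfy Assumption 2. If* (D) *holds for some $T>0$, then $\boldsymbol\mu=\tilde{\boldsymbol\mu}$.*

## 3. The impedance

In this section we separate the contribution of the particles from that of the profiles. Integrals are taken over $\Omega$ unless indicated otherwise, and products contain no complex conjugation.

### 3.1. The linearized problem

For $f_5=0$ the particle equation in (2.4) can be solved explicitly. It gives $q=z_kJ+f_4$ with

$$z_k(s,\xi)=R_k+B_k\tau_k\Theta(\tau_ks),\qquad\Theta(\zeta)=\frac1{3(\sqrt\zeta\coth\sqrt\zeta-1)}=\frac1\zeta+\frac23\sum_{n\ge1}\frac1{\zeta+\beta_n}.\tag{3.1}$$

The numbers $\sqrt{\beta_n}=(n+\frac12)\pi+O(1/n)$ are the positive roots of $\tan t=t$. The two expressions for $\Theta$ show the following as $|\zeta|\to\infty$:

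- **(Θ1)** The series tends to zero if the term whose pole is nearest to $\zeta$ is omitted.
- **(Θ2)** $\Theta(\zeta)=O(|\zeta|^{-1/2})$ if $\sqrt{-\zeta}/\pi$ keeps a positive distance from $\mathbb Z+\frac12$.

**Lemma 3.1.** *Let $(y,I,q)$ be the unit solution at $(s,\xi)$. Then*

$$Z=R_{\mathsf c}+\int\big(r(1-I)^2+\rho I^2+yI_x\big)+\sum_kz_k\int_{\Omega_k}\frac{I_x^2}a.\tag{3.2}$$

*The solution with zero input and a forcing $f$ with $f_5=0$ has the voltage*

$$-\int\big(I_x(f_2+f_4-f_1)+syf_1+If_3\big).\tag{3.3}$$

*Proof.* Let $(\hat y,\hat I,\hat q)$ be a solution with current $\hat u$ and $f_5=0$. The function $1-I$ equals one at $x=0,L$ and vanishes on the separator. Integration by parts over the electrodes gives

$$\hat V=-\int I_x(\hat q+\hat y+f_2)+\int(1-I)(w\hat I-r\hat u+f_3)-\int(\rho\hat I+f_3)-R_{\mathsf c}\hat u.$$

For the unit solution this is (3.2). For $\hat u=0$ the last three terms equal $\int(r-wI)\hat I-\int If_3$. Now (3.3) follows from

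$$\int(r-wI)\hat I=\int(q+y)\hat I_x,\qquad\int q\hat I_x=\int I_x(\hat q-f_4),\qquad\int y\hat I_x=\int\big(I_x\hat y+(I_x-sy)f_1\big).$$

The last identity uses the symmetry of $\mathcal A$. ∎

### 3.2. A function of three variables

Let $h$ be the current belonging to a uniform reaction. That is, $h(0)=0$, and $h_x=a,\ 0,\ -a$ in the three regions. Put $\mathscr V=H_0^1(\Omega_1)\times H_0^1(\Omega_2)$, with functions extended by zero to $\Omega$. With $\lambda_k=1/z_k$, the unit solution is characterized by $I=h+v$, $v\in\mathscr V$, $y=G_sI_x$ and

$$\sum_k\frac1{\lambda_k}\int_{\Omega_k}\frac{v_x\phi_x}a+\int(wI-r)\phi+\int y\phi_x=0\qquad\text{for all }\phi\in\mathscr V.\tag{3.4}$$

From now on $\Lambda=(s,\lambda_1,\lambda_2)$ are independent variables. The function $e=-y_x/d-I$ lies in $H_0^1(\Omega)$ and satisfies $e_x=-sy$. Hence (3.4) holds exactly when $(e,v)$ is a stationary point of

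$$\mathcal E(e,v)=\int\big(r(1-I)^2+\rho I^2+d(I+e)^2\big)+\frac1s\int e_x^2+\sum_k\frac1{\lambda_k}\int_{\Omega_k}\frac{v_x^2}a.\tag{3.5}$$

This is a variational form of the transmission line description of a porous cell; cf. [22]. Let $\mathcal Z(\Lambda)$ be $R_{\mathsf c}$ plus the stationary value. By (3.2),

$$Z(s,\xi)=z_1+z_2+\mathcal Z(s,1/z_1,1/z_2).\tag{3.6}$$

The function $\mathcal Z$ depends neither on $\xi$ nor on the material laws.

Give $H_0^1(\Omega)\times\mathscr V$ the squared norm $\int e_x^2+\sum_k\int_{\Omega_k}v_x^2/a$, and let $\Lambda$ act diagonally on its three factors. The first integral in (3.5) has the form $\langle K\,\cdot,\cdot\rangle+2\langle\mathsf b,\cdot\rangle+\text{const}$. The operator $K\ge0$ is of trace class, since $H^1\hookrightarrow L^2$ is Hilbert–Schmidt. Thus

$$(e,v)=-(1+\Lambda K)^{-1}\Lambda\mathsf b,\qquad\mathcal Z=\text{const}+\langle\mathsf b,(e,v)\rangle.$$

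We recover $y$ from $y_x=-d(I+e)$ and $\int y=0$. By Fredholm theory [20], $Q(\Lambda)=\det(1+\Lambda K)$ is entire on $\mathbb C^3$, and so are its products with $e$, $I$, $y$ and $\mathcal Z$.

### 3.3. The limit problems

For a weight $p\in\{w,W\}$ on $\Omega_k$, let $(\omega_n,\varphi_n)$ be the Dirichlet eigenpairs of $-(\varphi'/a)'=\omega p\varphi$, normalized by $\int p\varphi_n^2=1$. The eigenvalues are simple. With $g_n=\int pg\varphi_n$, define

$$\mathfrak k_\lambda^p(g,\hat g)=\sum_n\frac{\omega_n}{\lambda+\omega_n}g_n\hat g_n.$$

For $\lambda>0$, $\mathfrak k^p_\lambda(g,g)$ is the minimum of $\int_{\Omega_k}\big(p(v-g)^2+\lambda^{-1}v_x^2/a\big)$ over $H_0^1(\Omega_k)$. It is attained at

$$v=\sum_n\frac\lambda{\lambda+\omega_n}g_n\varphi_n.\tag{3.7}$$

Put $g^p=r/p-h$. This function does not vanish at the end of $\Omega_k$ facing the separator. Therefore

$$g_n^p\ne0\quad\text{for infinitely many }n.\tag{3.8}$$

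At $s=0$ we have $e=0$, and $v|_{\Omega_k}$ is given by (3.7) with $p=W$, $g=g^W$ and $\lambda=\lambda_k$. We write $I^\infty=h+v$ for the corresponding current with $p=w$ and $g=g^w$. It solves (3.4) without the last term.

**Lemma 3.2.** *Let $1/\lambda_1$ and $1/\lambda_2$ range over a compact subset of the open right half-plane. There is a constant $C$ such that $Q(\Lambda)\ne0$ and $(y,I)$ is uniformly bounded in $L^2\times H^1$ for $\operatorname{dist}(s,(-\infty,0])\ge C$. As $|s|\to\infty$ in this region, uniformly in $\lambda_1,\lambda_2$,*

$$(y,I)\to(0,I^\infty)\ \text{ in }L^2\times H^1,\qquad\mathcal Z(\Lambda)\to\mathrm{const}+\sum_k\mathfrak k^w_{\lambda_k}(g^w,g^w).$$

*If $s\to+\infty$ along the real axis, then also $sy\to I^\infty_x$ in $L^2$.*

*Proof.* In this region $\|G_s\|\le1/C$ on $L^2$. For large $C$ the problem (3.4) is therefore uniformly coercive. This gives the bounds, and also $\|I-I^\infty\|_{H^1}\le C'\|G_sI^\infty_x\|_{L^2}$. By the spectral theorem, $G_s\to0$ strongly in the region, and $sG_s\to1$ strongly on the positive axis. Since $I^\infty$ ranges over a compact set, the limits follow. For $\mathcal Z$ we use (3.2). ∎

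The following boundary layer formula is proved in Appendix A.2.

**Lemma 3.3.** *As $\lambda\to+\infty$, uniformly for $g,\hat g$ in bounded subsets of $H^1(\Omega_k)$,*

$$\sqrt\lambda\,\mathfrak k_\lambda^p(g,\hat g)\to\sum_{x\in\partial\Omega_k}\sqrt{p(x)/a(x)}\;g(x)\hat g(x).$$

## 4. Identification from the impedance

Throughout this section the hypotheses of Theorem 2.4 hold.

### 4.1. The particles

**Proposition 4.1.** *After replacing $\tilde{\boldsymbol\mu}$ by its mirror image if necessary, the two cells have the same $\tau_k$, $R_k$ and $U_k'$.*

*Proof.* Fix a small real $\xi$. The impedances agree as meromorphic functions in the upper half-plane. For each electrode define

$$\Phi_k(\zeta)=\frac{2B_k}{3\zeta}+\sum_n(g^w_n)^2\Big(\frac{\omega_nz}{1+\omega_nz}-\frac{\omega_nR_k}{1+\omega_nR_k}\Big),\qquad z=R_k+\frac{2B_k}{3\zeta}.$$

This function vanishes at infinity and has the residue $2B_k/3>0$ at $\zeta=0$. By (3.8), its poles accumulate exactly at $-2B_k/(3R_k)$. Hence $\Phi_k$ determines $B_k$ and $R_k$.

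Let $t_j\to+\infty$. For each $\tau\in\{\tau_1,\tau_2,\tilde\tau_1,\tilde\tau_2\}$, take the number $\beta_n/\tau-t_j$ of least modulus. Along a subsequence it tends to some $b_\tau\in\mathbb R\cup\{\infty\}$. Fix $\zeta$ with large imaginary part. By (Θ1),

$$z_k(\zeta-t_j,\xi)\to R_k+\frac{2B_k}{3(\zeta+b_{\tau_k})}.$$

Lemma 3.2 and (3.6) now give $Z(\zeta-t_j,\xi)\to Z(+\infty,\xi)+\sum_k\Phi_k(\zeta+b_{\tau_k})$. The same holds for the second cell. Consequently

$$\sum_\tau\Delta_\tau(\zeta+b_\tau)=0,\qquad\text{where }\ \Delta_\tau=\sum_{k:\,\tau_k=\tau}\Phi_k-\sum_{k:\,\tilde\tau_k=\tau}\tilde\Phi_k.\tag{4.1}$$

Suppose that some $\Delta_\tau$ is not zero, and take the largest such $\tau$. By Dirichlet's approximation theorem there are integers $n_j\to\infty$ with $n_j\sqrt{\tau'/\tau}\to0$ modulo one for all smaller values $\tau'$. Choose $t_j=\beta_{n_j}/\tau$, so that $b_\tau=0$. Modulo one,

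$$\sqrt{\tau't_j}/\pi\to\tfrac12\sqrt{\tau'/\tau}\in(0,\tfrac12).$$

Hence $b_{\tau'}=\infty$ for $\tau'<\tau$, and (4.1) gives $\Delta_\tau=0$. This is a contradiction.

Thus every $\Delta_\tau$ vanishes. The residues at $0$ are positive and $\tau_1\ne\tau_2$, so the two electrodes of the second cell have these same two diffusion times. The corresponding functions $\Phi_k$ coincide. By continuity, the matching of the electrodes is the same for all small $\xi$. If it is the reversed one, we pass to the mirror image. ∎

### 4.2. A set of uniqueness

From now on $z_k=\tilde z_k$. By (3.6), the function $F=\mathcal Z-\tilde{\mathcal Z}$ satisfies

$$F\big(s,1/z_1(s,\xi),1/z_2(s,\xi)\big)=0\qquad\text{for }s\in\mathrm i(0,\infty)\text{ and small real }\xi.\tag{4.2}$$

**Proposition 4.2.** *Let $F$ satisfy (4.2) and be of one of the following forms:*

*(a) $F=\mathcal Z-\tilde{\mathcal Z}$;*

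*(b) $F=\mathfrak q_0(y,I)+s\,\mathfrak q_1(y,I)$ with continuous quadratic forms $\mathfrak q_0,\mathfrak q_1$ on $L^2\times H^1$, where in addition $Q=\tilde Q$.*

*Then $F=0$ as a meromorphic function on $\mathbb C^3$.*

*Proof.* The function $P=Q\tilde QF$ is entire. By analytic continuation, $P(s,1/z_1,1/z_2)=0$ for all $s\in\mathbb C$ and small complex $\xi$ at which $z_1,z_2$ are holomorphic and non-zero. We construct many zeros of $P$ with the same values of $\lambda_1$ and $\lambda_2$.

*Step 1: choice of a base point.* The position of the electrodes plays no role in this proof, so we may renumber them. If $\tau_2[\xi]/\tau_1[\xi]$ is not constant, we arrange that $\tau_1$ is not constant. If the quotient is a constant $\varrho^2$, we arrange that $0<\varrho<1$.

By Assumption 2-2), $R_2$ is not constant. Choose a small $\xi_0$ at which the derivative of $R_2[\cdot]$ does not vanish. If both $\tau_k$ are constant, take $\xi_0$ real. Otherwise take $\xi_0$ complex with $\tau_1[\xi_0]\notin\mathbb R$, and also with $\tau_2[\xi_0]/\tau_1[\xi_0]\notin\mathbb R$ if this quotient is not constant. The permitted points $\xi_0$ include an interval or a disc.

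If the quotient is not constant, put $\mathcal N=\mathbb N$. Otherwise put

$$\mathcal N=\big\{n:\operatorname{dist}\big(\varrho(n+\tfrac12),\mathbb Z+\tfrac12\big)\ge\delta_0\big\}$$

with a small $\delta_0>0$. Among any three consecutive integers at most one is then missing from $\mathcal N$. Indeed, two missing ones would put $\varrho$ or $2\varrho$ within $2\delta_0$ of an integer. For small $\delta_0$ this forces $\varrho=\frac12$, and then the distance is always $\frac14$.

*Step 2: the zeros.* Fix a real $z>2R_1(0)$. By (Θ1) and Rouché's theorem, the equation $z_1(s,\xi)=z$ has for large $n$ a solution

$$s_n(\xi)=-\frac{\beta_n}{\tau_1[\xi]}+\frac{2B_1[\xi]}{3(z-R_1[\xi])}+o(1),$$

which is holomorphic in a fixed neighbourhood of $\xi_0$. For $n\in\mathcal N$, (Θ2) gives $z_2(s_n(\xi),\xi)=R_2[\xi]+O(1/n)$ uniformly there. A second application of Rouché's theorem yields $\xi_n=\xi_0+O(1/n)$ with $z_2(s_n(\xi_n),\xi_n)=R_2[\xi_0]$.

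Fix $\lambda_1=1/z$ and $\lambda_2=1/R_2[\xi_0]$. Then $P(\cdot,\lambda_1,\lambda_2)$ vanishes at the points $s_n=s_n(\xi_n)$, and

$$\sqrt{-s_n}=\frac{\pi n}{\sqrt{\tau_1[\xi_0]}}+O(1),\qquad n\in\mathcal N.\tag{4.3}$$

We claim that $P(\cdot,\lambda_1,\lambda_2)=0$. Varying $z$ and $\xi_0$ then gives $P=0$.

*Step 3: non-constant diffusivities.* By Lemma 3.2, the function $\varsigma\mapsto\varsigma^{-2}F(\varsigma^2,\lambda_1,\lambda_2)$ is bounded and holomorphic in a half-plane $\operatorname{Re}\varsigma>C$. Since $\tau_1[\xi_0]\notin\mathbb R$, (4.3) provides zeros $\varsigma_n=\gamma n+O(1)$, $n\in\mathcal N$, with $\operatorname{Re}\gamma>0$. Each value occurs a bounded number of times. These zeros violate the Blaschke condition $\sum(\operatorname{Re}\varsigma_n-C)/(1+|\varsigma_n|^2)<\infty$. Hence the function vanishes.

*Step 4: constant diffusivities.* Now $\lambda_1,\lambda_2>0$, and the points $s_n=-\beta_n/\tau_1+O(1)$ are eventually distinct. So $P$ has at least $(\frac23\sqrt{\tau_1}-o(1))\sqrt t/\pi$ zeros in $|s|\le t$.

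Eliminating $v$ by a Schur complement gives $Q=\text{const}\cdot\det(1+sM)$. Here $M$ is self-adjoint on $H^1_0(\Omega)$, and $0\le\langle Me,e\rangle\le\int de^2$ for real $e$. We apply the min-max principle and Weyl's law for $-e''=\omega de$. They show that $Q\tilde Q$ has at most $(\sqrt{\tau_{\mathsf e}}+\sqrt{\tilde\tau_{\mathsf e}}+o(1))\sqrt t/\pi$ zeros in $|s|\le t$, counted with multiplicity.

If $F(\cdot,\lambda_1,\lambda_2)\neq0$, Jensen's formula and Assumption 2-3) imply that the mean of $\log|F|$ over $|s|=t$ grows at least like a positive multiple of $\sqrt t$. On the other hand, $\|(1+sM)^{-1}\|\le|s|/|\operatorname{Im}s|$, so $\|(e,v)\|\le C(1+|s|^2/|\operatorname{Im}s|)$. The mean is therefore bounded above by $O(\log t)$. This contradiction proves the claim. ∎

### 4.3. The depth profiles

We use the following case of Krein's uniqueness theorem [8, 15].

*Let $p$ be measurable on $(0,l)$ and lie between two positive constants. For $s>0$ let $E''=spE$, $E(0)=0$ and $E(l)=1$. Then the function $s\mapsto E'(l)$ determines $l$, and it determines $p$ almost everywhere.*

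**Proposition 4.3.** *If $\mathcal Z=\tilde{\mathcal Z}$ on $\mathbb C^3$, the two cells have the same $x_1,x_2,L,d,r,a,\chi$ and $R_{\mathsf c}$.*

*Proof.* We write $\lambda=\lambda_1$ and first take $s,\lambda,\lambda_2>0$, so that stationary points are minima.

*Step 1: the limit $\lambda_2\to\infty$.* On $\Omega_2$, completing the square gives

$$r(1-I)^2+\rho I^2+d(I+e)^2=W(v-g_e)^2+\hat d\,(e+r/w)^2+r\rho/w,\qquad g_e=g^W-de/W.$$

Minimizing (3.5) over $v|_{\Omega_2}$ therefore leaves $\mathcal E_\infty(e,v|_{\Omega_1})+\mathfrak k^W_{\lambda_2}(g_e,g_e)$. The functional $\mathcal E_\infty$ agrees with $\mathcal E$ on $(0,x_2)$. On $\Omega_2$ its integrand is $\hat d(e+r/w)^2+r\rho/w+e_x^2/s$.

Prescribe $e(x_2)=\mathsf n$ and minimize $\mathcal E_\infty$ on each side of $x_2$. The minima have the form

$$\delta_\pm\mathsf n^2+2\gamma_\pm\mathsf n+\text{const},$$

where the minus sign refers to $(0,x_2)$. The coefficients $\delta_+,\gamma_+$ do not depend on $\lambda$. Put

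$$\Gamma=\frac1{\delta_-+\delta_+},\qquad N=-\Gamma(\gamma_-+\gamma_+).$$

Thus $N$ is the value $e(x_2)$ of the minimizer of $\mathcal E_\infty$. Likewise, $\Gamma$ is the value $e(x_2)$ of the minimizer when the linear part of $\mathcal E_\infty$ is replaced by $-2e(x_2)$.

The term $\mathfrak k^W_{\lambda_2}(g_e,g_e)$ raises the minimum on $\Omega_2$ by a quadratic polynomial $S(\mathsf n)$, which is independent of $\lambda$. The value $S(\mathsf n)$ lies between the values of this term at the new and at the old minimizer. Both minimizers stay bounded in $H^1$. Moreover,

$$g_e(x_2)=-(d/W)(x_2)\,(\mathsf n+1+\chi),\qquad g_e(L)=(r/W)(L).$$

Lemma 3.3 gives $\sqrt{\lambda_2}\,S(\mathsf n)\to c(\mathsf n+1+\chi)^2+c_0$, with constants $c>0$ and $c_0\ge0$ independent of $s$. For large $\lambda_2$ we may therefore write $S(\mathsf n)=\sigma_2(\mathsf n+\sigma_1)^2+\sigma_0$, where

$$\sqrt{\lambda_2}\,\sigma_2\to c,\qquad\sigma_1\to1+\chi,\qquad\sqrt{\lambda_2}\,\sigma_0\to c_0.$$

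Minimization over $\mathsf n$ yields the exact formula

$$\mathcal Z(s,\lambda,\lambda_2)-\mathcal Z(s,\lambda,\infty)=\sigma_0+\sigma_2(N+\sigma_1)^2-\frac{\sigma_2^2\,\Gamma(N+\sigma_1)^2}{1+\sigma_2\Gamma}.\tag{4.4}$$

The left side is the same for both cells. With $Y=\sqrt c\,(N+1+\chi)$, its leading order gives

$$Y^2-\tilde Y^2=\tilde c_0-c_0=:C_0.\tag{4.5}$$

*Step 2: a disc in the $\lambda$-plane.* As in Section 3.2, $N$ and $\Gamma$ are meromorphic in $(s,\lambda)$, and they become entire after multiplication by the Fredholm determinant $Q_\infty(s,\lambda)$ of $\mathcal E_\infty$. We have $N(0,\lambda)=0$. Also $Q_\infty(0,\lambda)=\prod_n(1+\lambda/\omega_n)$, with the simple eigenvalues belonging to the weight $W$ on $\Omega_1$.

On $(0,x_2)$ the equation for $e$ is $e_{xx}=sd(I+e)$. The Dirichlet Green's function of $-\partial_x^2$ on $\Omega$ and (3.7) give

$$\partial_sN(0,\lambda)=\text{const}+\frac{L-x_2}L\,\mathfrak k_\lambda^W\big(g^W,xd/W\big),$$

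where the form is taken on $\Omega_1$. The product $g^Wxd/W$ vanishes at $0$ but not at $x_1$. By Lemma 3.3, the last term is not identically zero. Its series therefore has a non-zero residue at some $-\omega_n$.

Let $\mathbb D$ be a disc centred at this point whose closure contains no other zero of $Q_\infty(0,\cdot)\tilde Q_\infty(0,\cdot)$. For small $s>0$, each of $Q_\infty(s,\cdot)$ and $\tilde Q_\infty(s,\cdot)$ has at most one zero in $\overline{\mathbb D}$, counted with multiplicity. Furthermore $\oint_{\partial\mathbb D}Y\,\mathrm d\lambda\ne0$. Hence $Y(s,\cdot)$ has exactly one pole $\lambda_*$ in $\mathbb D$, and this pole is simple.

By (4.5), $\lambda_*$ is a pole of $\tilde Y$ too. It is therefore the zero of both determinants, and $\tilde Y,\Gamma,\tilde\Gamma$ are holomorphic in $\mathbb D\setminus\{\lambda_*\}$. As $s\to0$, $Y$ tends uniformly on $\partial\mathbb D$ to $Y_0=\sqrt c\,(1+\chi)>0$. The argument principle now shows:

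$$\text{for fixed }\upsilon\ne Y_0\text{ and small }s>0,\quad Y(s,\cdot)-\upsilon\ \text{ has a simple zero in }\mathbb D.\tag{4.6}$$

*Step 3: two orders of (4.4).* Suppose that $C_0\ne0$, and choose $\upsilon\ne Y_0$ with $\upsilon^2=C_0$. By (4.6), the square $\tilde Y^2=(Y-\upsilon)(Y+\upsilon)$ has a simple zero, which is impossible. Hence $C_0=0$. Both $Y$ and $\tilde Y$ are positive constants at $s=0$, so

$$Y=\tilde Y,\qquad\sqrt c\,(1+\chi)=\sqrt{\tilde c}\,(1+\tilde\chi),\qquad\sqrt c\,N=\sqrt{\tilde c}\,\tilde N.\tag{4.7}$$

Fix a small $s>0$ and regard (4.4) as an identity in $\lambda$. For either cell, the first two terms on the right lie in the span of $1,Y,Y^2$. So does the difference of the two last terms. We multiply this difference by $\lambda_2$ and let $\lambda_2\to\infty$. A finite-dimensional space is closed under pointwise limits, and we obtain

$$c\Gamma-\tilde c\tilde\Gamma=k_0+k_1/Y+k_2/Y^2$$

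with $k_0,k_1,k_2$ independent of $\lambda$. By (4.6), $Y$ has a zero in $\mathbb D$, and the left side is holomorphic there. Thus $k_1=k_2=0$. It follows that $c\Gamma-\tilde c\tilde\Gamma$ is independent of $\lambda$ for small $s>0$, and by continuation for all $s$.

*Step 4: separation of the two sides of $x_2$.* Let $\mathscr S$ be the linear space of series $\sum_nc_n\omega_n/(s+\omega_n)$ with $\sum|c_n|<\infty$ and arbitrary $0<\omega_n\to\infty$. An element of $\mathscr S$ without poles is zero.

Fix $\lambda>0$ and minimize over $v|_{\Omega_1}$. On $(0,x_2)$ there remains

$$(Ae,e)+2(\mathsf f,e)+s^{-1}\int_0^{x_2}e_x^2+\text{const}.$$

Here $(\cdot,\cdot)$ is the $L^2$ product, $\mathsf f\in L^2$, and $A\ge\min\hat d>0$ is bounded and self-adjoint. Let $e_n\in H_0^1(0,x_2)$ be an $A$-orthonormal basis of $L^2$ with $-e_n''=\omega_nAe_n$. Put $\phi_n=(Ae_n,x/x_2)$. Expanding $e-\mathsf nx/x_2$ in this basis gives

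$$\delta_-=\frac1{sx_2}+\sum_n\frac{\omega_n\phi_n^2}{s+\omega_n},\qquad\gamma_-=\sum_n\frac{\omega_n\phi_n(\mathsf f,e_n)}{s+\omega_n}.\tag{4.8}$$

Both series belong to $\mathscr S$. Similarly, $\Gamma/s=\langle(1+sM_\infty)^{-1}\mathfrak e,\mathfrak e\rangle$ belongs to $\mathscr S$. Here $M_\infty$ is compact and positive definite on $H_0^1(\Omega)$, and $\mathfrak e$ represents evaluation at $x_2$.

A fixed $s<0$ is a pole of one of these three functions for at most countably many $\lambda>0$. To see this, note that a pole gives a non-trivial real solution $(e,v)$ of the homogeneous stationarity equations, either on $\Omega$ or on $(0,x_2)$ with $e(x_2)=0$. If $v=0$, the equation $\lambda^{-1}(v_x/a)_x=Wv+de$ gives $e=0$ on $\Omega_1$. The differential equation for $e$ then gives $e=0$ everywhere. Thus $v\ne0$. For solutions $v,\hat v$ of the same problem with different values of $\lambda$, Green's identity gives $\int_{\Omega_1}v_x\hat v_x/a=0$. Countability follows from separability.

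We conclude that a linear combination of these elements of $\mathscr S$, taken from both cells, is zero whenever it is independent of $\lambda$. By Step 3 this gives $c\Gamma=\tilde c\tilde\Gamma$. Together with (4.7),

$$\frac{\delta_-+\delta_+}c=\frac{\tilde\delta_-+\tilde\delta_+}{\tilde c},\qquad\frac{\gamma_-+\gamma_+}{\sqrt c}=\frac{\tilde\gamma_-+\tilde\gamma_+}{\sqrt{\tilde c}}.\tag{4.9}$$

The terms with a plus sign do not depend on $\lambda$. The same principle therefore yields

$$\frac{\gamma_-}{\sqrt c}=\frac{\tilde\gamma_-}{\sqrt{\tilde c}},\qquad\frac{\delta_-}c-\frac{\tilde\delta_-}{\tilde c}=\frac1s\Big(\frac1{cx_2}-\frac1{\tilde c\tilde x_2}\Big).\tag{4.10}$$

*Step 5: the strings.* Let $\lambda\to0$, so that $v=0$, $A=d$ and $\mathsf f=dh$. Let $E''=sdE$ with $E(0)=0$ and $E(x_2)=1$. Then $\delta_-=E'(x_2)/s$ and $\gamma_-=\int_0^{x_2}dhE$. Since $h=1$ on the separator,

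$$\delta_--\gamma_-=\frac{E'(0)}s+\int_{\Omega_1}d(1-h)E.$$

By comparison, $0\le E(x)\le\exp(-\sqrt{s\min d}\,(x_2-x))$. By convexity, $0\le E'(0)\le E(x_1)/x_1$. As $s\to+\infty$, it follows that $\delta_--\gamma_-=o(1/s)$ and $s\delta_-\to\infty$.

The first identity in (4.10) now gives $\tilde\delta_-=\sqrt{\tilde c/c}\;\delta_-+o(1/s)$. Inserting this into the second, we find

$$\Big(\frac1c-\frac1{\sqrt{c\tilde c}}\Big)s\delta_-=\frac1{cx_2}-\frac1{\tilde c\tilde x_2}+o(1).$$

Hence $c=\tilde c$, and then $x_2=\tilde x_2$. By (4.7), (4.9) and (4.10), the cells have the same $\chi$, $\delta_\pm$ and $\gamma_\pm$.

Krein's theorem applied to $\delta_-$ gives $d=\tilde d$ on $(0,x_2)$. In (4.8) we now have $\phi_n=-e_n'(x_2)/\omega_n\ne0$. The residues of $\gamma_-$ thus determine all coefficients $(dh,e_n)$, so $h=\tilde h$ on $(0,x_2)$. This determines $x_1$, which is the first point where $h=1$, and it determines $a=h_x$ on $\Omega_1$. Krein's theorem applied to $\delta_+$ determines $L-x_2$ and $\hat d$ on $\Omega_2$.

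The functional (3.5) keeps its form under $x\mapsto L-x$. Repeating the proof from the other side determines $d$ and $a$ on $\Omega_2$, and $\hat d$ on $\Omega_1$. Then $1/w=1/\hat d-1/d$ and $r=w-\chi d$ are determined on both electrodes. Finally, $R_{\mathsf c}=\mathcal Z-\min\mathcal E$. ∎

*Proof of Theorem 2.4.* Combine Propositions 4.1, 4.2(a) and 4.3. ∎

## 5. Identification of the non-linear laws

In this section we prove Theorem 2.5.

### 5.1. An integral identity

Apply Proposition 2.2-3) to $\Xi=\xi+\epsilon e^{st}$. The terms of order zero and one in $\epsilon$ show that the cells have the same equilibrium voltage and the same impedance. We use Theorem 2.4 and, if necessary, replace $\tilde{\boldsymbol\mu}$ by its mirror image. The two cells then have the same linear part in (2.4) at every small rest state, and the same $f_5$. Because $U_1(0)+U_2(0)=0$, they also have the same $U_k$.

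Fix a small real $\xi$ and put $\delta f=f-\tilde f$. Suppose that the Taylor series of $\delta f$ has no terms of degree below $\ell$, where $\ell\ge2$. Take

$$\Xi=\xi+\sum_{l=1}^\ell\epsilon_le^{s_lt},\qquad s_l\in\mathrm i(0,\infty),\qquad s_0=s_1+\dots+s_\ell.$$

By Proposition 2.2-1) and induction on the degree, the two solutions agree up to degree $\ell-1$ in $\epsilon$. The coefficient of $\epsilon_1\cdots\epsilon_\ell$ in their difference solves the linear problem at frequency $s_0$ with zero input. Its forcing is $s_1\cdots s_\ell\,\mathsf g$, where $\mathsf g$ is the $\ell$-th derivative of $\delta f$ at $0$, applied to the unit solutions at $s_1,\dots,s_\ell$. The voltages agree, so (3.3) gives

$$\int\big(I_x(\mathsf g_2+\mathsf g_4-\mathsf g_1)+s_0\,y\,\mathsf g_1+I\,\mathsf g_3\big)=0,\tag{5.1}$$

where $(y,I)$ is the unit solution at $s_0$.

The components $y,I,J$ of the unit solution extend holomorphically to $s=0$. Indeed, they vanish at $s=0$ for the solution in Proposition 2.2-1) with $\Xi=1$ and $f=0$. Since $\Lambda\to0$ as $s\to0$, their limits are

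$$I=h,\qquad J=(-1)^{k+1},\qquad y=\bar y,\quad\text{where }\ \bar y_x=-dh,\quad\int\bar y=0.$$

These limits do not depend on $\xi$. The function $\bar y$ is strictly decreasing. Hence there is an electrode $\Omega_\star$ on whose closure $\bar y$ has no zero.

### 5.2. The kinetics

Expanding (2.1c), we find that the quadratic part of $\delta f_4$ on $\Omega_k$ is

$$-\big(H_k'(0)-\tilde H_k'(0)\big)R_k[\xi]\,yJ-(\alpha_k-\tilde\alpha_k)R_k[\xi]^2J^2.$$

Use (5.1) with $\ell=2$ and let $s_1,s_2\to0$. The terms containing $\mathsf g_1,\mathsf g_2,\mathsf g_3$ become independent of $\xi$. Therefore

$$\sum_k\Big(\big(H_k'(0)-\tilde H_k'(0)\big)R_k[\xi]\int_{\Omega_k}a\bar y+(-1)^{k+1}(\alpha_k-\tilde\alpha_k)R_k[\xi]^2\Big)$$

is constant in $\xi$. By Assumption 2-2), $\alpha_k=\tilde\alpha_k$ for $k=1,2$, and $\tilde H_\star'(0)=H_\star'(0)=\alpha_\star/\nu>0$.

A mirror image has $\tilde H_\star'(0)<0$. So the replacement in Section 5.1 did not take place. It follows that $\nu=\tilde\nu$ and $\delta f_4=0$.

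### 5.3. The electrolyte

Suppose that $(\kappa_1,\Psi,\kappa_2)\ne(\tilde\kappa_1,\tilde\Psi,\tilde\kappa_2)$. Then the terms of lowest degree in $(\delta f_1,\delta f_2,\delta f_3)$ are

$$\big(c_1y^\ell,\ c_2y^\ell,\ c_3\,\rho\,y^{\ell-1}I\big),\qquad\ell\ge2,\quad(c_1,c_2,c_3)\ne0.$$

In (5.1) put $s_1=s$ and let $s_2,\dots,s_\ell\to0$. With $\varpi=\bar y^{\ell-1}$, we obtain (4.2) for

$$F=\ell\int\varpi\,y\big((c_2-c_1)I_x+c_1sy\big)+c_3\int\rho I\big(\varpi I+(\ell-1)\bar y^{\ell-2}hy\big).$$

By Proposition 4.2(b), $F$ vanishes for all $\Lambda$. We take three limits and use each time that $\varpi$ has no zero on $\overline\Omega_\star$.

First let $s\to+\infty$ with $\lambda_1,\lambda_2>0$. Lemma 3.2 gives $c_3\int\rho\varpi(I^\infty)^2=0$. By (3.7), the integral is meromorphic in $\lambda_\star$. The coefficient of $(\lambda_\star+\omega_n)^{-2}$ is

$$(\omega_ng_n^w)^2\int_{\Omega_\star}\rho\varpi\varphi_n^2.$$

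By (3.8) it is non-zero for some $n$. Hence $c_3=0$.

Next multiply $F$ by $s$ and again let $s\to+\infty$. Since $sy\to I_x^\infty$, we get $c_2\int\varpi(I^\infty_x)^2=0$. The corresponding coefficient is $(\omega_ng_n^w)^2\int_{\Omega_\star}\varpi(\varphi_n')^2$. Hence $c_2=0$.

Finally put $s=0$. Then $c_1\int\varpi yI_x=0$, where $y_x=-dI$ and $I$ is given by (3.7) with the weight $W$. Let $y_n'=-d\varphi_n$ on $\Omega$, with $\int y_n=0$. The coefficient of $(\lambda_\star+\omega_n)^{-2}$ is $(\omega_ng_n^W)^2$ times

$$\int_{\Omega_\star}\varpi y_n\varphi_n'=\int_{\Omega_\star}\varpi d\,\varphi_n^2-\int_{\Omega_\star}\varpi'y_n\varphi_n.$$

The first integral on the right is bounded away from zero. The second tends to zero, because $\varphi_n\rightharpoonup0$ in $L^2$ and hence $y_n\to0$ uniformly. By (3.8) some coefficient is non-zero, so $c_1=0$.

This contradicts $(c_1,c_2,c_3)\ne0$. The electrolyte laws therefore coincide, and Theorem 2.5 is proved. ∎

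## 6. Conclusions

For cells satisfying Assumptions 1 and 2, current and voltage determine the scaled DFN model completely. In this class a reference electrode gives no information that is not already contained in exact terminal data, apart from the common zero of the potentials. The impedance yields the profiles and the particle laws up to reflection. The quadratic response fixes the orientation and the kinetics, and the non-linear terms together yield the electrolyte laws.

The result uses a family of inputs and proceeds by analytic continuation. It gives no stability estimate and does not say that one prescribed input is informative. The input design problem raised in [2] thus remains relevant for noisy data. We do not know whether Assumption 2 is necessary. In particular, cells with two constant solid diffusivities and a slow electrolyte are not covered. Neither are models with a double layer, surface films or thermal coupling.

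## A. Appendix

### A.1. Proof of Proposition 2.2

**The linear problem.** We show that the solution has the form $\mathcal L_0(s)\Xi+\mathcal L_1(s)f$. The two operators are holomorphic near a closed sector $\Sigma=\{|\arg s|\le\pi/2+\delta\}\cup\{0\}$, on which

$$\|\mathcal L_0(s)\|\le C(1+|s|),\qquad\|\mathcal L_1(s)\|\le C.\tag{A.1}$$

The Neumann Laplacian $\Delta_N$ generates an analytic semigroup on $C(\overline{\mathbb B})$ [18, Section 3.1]. Its spectrum is discrete and lies in $(-\infty,0]$, and $0$ is a simple pole of the resolvent. So $\Pi(s)=\tau_ks(\tau_ks-\Delta_N)^{-1}-1$ is holomorphic and bounded on $\Sigma$ for small $\delta$. By the spectral theorem, the same holds for $sG_s$ on $H^1$, and for $G_s$ as a map from mean-free $L^2$ functions to $H^1$.

For $s\ne0$ the two diffusion equations give

$$y=G_sI_x+(sG_s-1)f_1,\qquad\theta=\Pi f_5-J\vartheta_s,\qquad\vartheta_s=\tau_k\Theta(\tau_ks)\frac{\sinh(\mathsf r\sqrt{\tau_ks})}{\mathsf r\sinh\sqrt{\tau_ks}},$$

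where $\mathsf r$ is the radial variable. Hence $q=z_kJ+f_6$ with $f_6=f_4-B_k(\Pi f_5)_{\mathsf s}$. Write $I=uh+v$. The equation for $q$ becomes

$$\sum_kz_k\int_{\Omega_k}\frac{v_x\phi_x}a+\int wv\phi+\int(G_sv_x)\phi_x=\mathfrak l_s(\phi)\qquad\text{for all }\phi\in\mathscr V.\tag{A.2}$$

The functional $\mathfrak l_s$ is holomorphic in $s$ and has norm at most $C(|u|+\|f\|)$. It contains no factor $z_k$, because $h_x/a$ is constant on each electrode.

For $\operatorname{Re}s\ge0$, $s\neq0$, we have $\operatorname{Re}z_k\ge R_k$ by (3.1), and $G_s$ is accretive. So (A.2) is uniformly coercive there. It is also uniformly coercive for large $s\in\Sigma$, where $z_k\to R_k$ and $\|G_s\|_{L^2\to L^2}\to0$. Near $s=0$ we divide the equation on $\Omega_k$ by $z_k$, and the operator becomes the identity plus $O(s)$. The remaining compact part of $\Sigma$ is covered by decreasing $\delta$. Thus $I$ and $y$ are holomorphic and satisfy the bounds in (A.1).

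The equation $(z_kJ+f_6+y+f_2)_x=wI-ru+f_3$ determines $z_kJ$ as a continuous function, up to a constant. The constant is fixed by $\int_{\Omega_k}az_kJ=(-1)^{k+1}sz_k\Xi$. So $z_kJ$ is holomorphic and satisfies the same bounds. The functions $1/z_k$ and $\vartheta_s/z_k$ are holomorphic and bounded on $\Sigma$, including at $s=0$. This proves (A.1).

For $s\ne0$, uniqueness and (2.3) follow from the construction. At $s=0$ we obtain a solution by continuity. A homogeneous solution at $s=0$ has $J=0$ by the particle equation. Then $I=0$ and $y=0$, and $\theta$ is constant on each electrode. By (2.3), $\theta=0$. This proves part 1).

**The non-linear problem.** Take $\xi=0$. For the state $\mathbf X\in\mathbb W(\mathscr X)$, the model is equivalent to

$$\mathbf X=\mathcal L_0(\partial_t)\Xi+\mathcal L_1(\partial_t)f(\mathbf X).$$

Bounded multipliers act boundedly on $\mathbb W$. Bounded multilinear maps act on it by convolution, with the same bounds. The analytic implicit function theorem therefore gives the unique small solution, which is the limit of the Picard iterates.

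Let $\Xi\in C_c^\infty(0,\infty)$. The functions vanishing for $t\le0$ form a closed subspace. It is preserved by $f$ and, by the Paley–Wiener theorem, by multipliers that are bounded and holomorphic in the right half-plane. Hence $\mathbf X$ vanishes for $t\le0$. Time translates of $\Xi$ depend smoothly on the shift, so the same holds for $\mathbf X$. This proves part 2).

**The data.** For either measure $\mathfrak m$, the term of degree $\ell$ in $V[\Xi]$ is

$$V_\ell[\Xi](t)=\int\mathsf H_\ell(s_1,\dots,s_\ell)\prod_{l=1}^\ell e^{s_lt}\,\hat\Xi(s_l)\,\mathrm d\mathfrak m(s_l),$$

where $\hat\Xi$ is the density of $\Xi$. The symmetric kernel $\mathsf H_\ell$ is continuous and does not depend on $\mathfrak m$. It is a finite sum of multilinear expressions in the $\mathcal L_0(s_l)$ and in values of $\mathcal L_1$ at partial sums of the $s_l$.

Let $\Xi\in C_c^\infty(0,\infty)$ and $t,\sigma>0$. Then $V_\ell[\Xi(\cdot/\sigma)](\sigma t)$ is the same integral with the kernel $\mathsf H_\ell(s_1/\sigma,\dots,s_\ell/\sigma)$. By (A.1), it extends holomorphically to $|\arg\sigma|<\delta$. For small $\sigma>0$ it has the same value for both cells, by (D). Hence it also has the same value at $\sigma=1$.

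By translation invariance, $V_\ell=\tilde V_\ell$ on $C_c^\infty(\mathbb R)$. Polarization and density give $\mathsf H_\ell=\tilde{\mathsf H}_\ell$ for all $\ell$. Taking the counting measure proves part 3). ∎

### A.2. Proof of Lemma 3.3

By polarization it suffices to take real $g=\hat g$. Put

$$m_\lambda=\min\Big\{\int_{\Omega_k}\Big(p\psi^2+\frac{\psi_x^2}{\lambda a}\Big):\ \psi=g\text{ on }\partial\Omega_k\Big\},\qquad\mathfrak b=\sum_{x\in\partial\Omega_k}\sqrt{p(x)/a(x)}\,g(x)^2.$$

The substitution $\psi=g-v$ and the triangle inequality give

$$\big|\mathfrak k_\lambda^p(g,g)^{1/2}-m_\lambda^{1/2}\big|\le C\lambda^{-1/2}\|g\|_{H^1}.$$

It remains to show that $\sqrt\lambda\,m_\lambda=(1+o(1))\mathfrak b$, uniformly in $g$.

For the upper bound, use near each end $x_0$ the function $g(x_0)\exp\big(-\sqrt{\lambda p(x_0)a(x_0)}\,|x-x_0|\big)$, multiplied by a fixed cut-off. Its energy is $(1+o(1))\lambda^{-1/2}\sqrt{p(x_0)/a(x_0)}\,g(x_0)^2$.

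For the lower bound, choose a Lipschitz function $\phi$ with $|\phi|\le\sqrt{p/a}$ that equals $-\sqrt{p/a}$ at the left end and $\sqrt{p/a}$ at the right end. The integrand in $m_\lambda$ is at least $\lambda^{-1/2}\phi\,(\psi^2)_x$. Integration by parts gives $m_\lambda\ge\lambda^{-1/2}(\mathfrak b-Cm_\lambda)$, which completes the proof. ∎
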